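# The Price of Local Expertise - Tight PAC-Bayesian Margin Bounds for Locally Weighted Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

SamBA is a boosting algorithm whose voting weights depend on the test point through its similarity to the training samples. Its generalization guarantee starts from twice the empirical Gibbs risk, which approaches one as the weights become local. In this paper, we replace that term by a leave-one-out margin error, with coefficient one, and determine the remaining gap up to logarithmic factors. For $m$ samples, margin $\theta$ and divergence $\mathrm{KL}$ from the prior, the gap is

$$\min\left\{\left(\frac{\mathrm{KL}}{\theta^2m}\right)^{1/3},\ \left(\frac{\mathrm{KL}}{\theta^{5/2}m}\right)^{1/2}\right\}.$$

The upper bound holds for every distribution and every positive similarity function, and it extends to data-dependent stumps, supports and hyper-parameters. The lower bound uses SamBA's own weighting scheme. It shows that the classical rate $\sqrt{\mathrm{KL}/(\theta^2m)}$ fails for locally weighted votes.

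## 1 INTRODUCTION

A majority vote usually gives each voter the same weight on the whole input space. Bauvin et al. [2023] proposed instead to trust a voter more near the training samples that it classifies well. Their algorithm, SamBA, targets datasets with many features and few samples. Their main theorem relies on PAC-Bayesian sample compression [Germain et al., 2015] and bounds the risk by twice the empirical Gibbs risk, plus a complexity term.

For constant weights, margins give a finer description than the Gibbs risk [Schapire et al., 1998, Langford et al., 2001]. Larsen and Schalburg [2025] obtained the tight bound for a finite voter set $\mathcal H$, with a worst-case gap of order $\sqrt{\ln|\mathcal H|/(\theta^2m)}$. Høgsgaard [2026] settled the case of VC classes with no margin errors. These results do not cover local weights, since a locally weighted voter depends on the entire training set.

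Similarity-based rules have their own literature. Devroye and Wagner [1979] bounded the mean squared error of the leave-one-out estimate for a fixed kernel rule, with a constant that depends on the kernel. Teng et al. [2012] derived margin bounds for such rules and used normalized margins for model selection. For mixtures of experts, Akretche et al. [2024] obtained PAC-Bayesian bounds by limiting how much the weights vary with the input.

In this work, we place no such limit and allow every posterior on the voters. We prove a margin bound with two regimes, apply it to SamBA, and show that each of its terms is necessary. The main difficulty is that the posterior can move many local votes close to a tie, where leave-one-out estimates are unreliable. We show that many simultaneous near-ties force an approximate low-rank structure, and we use this structure to control their effect.

## 2 MAJORITY VOTES WITH LOCAL WEIGHTS

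Let $S=(z_i)_{i=1}^m$, with $z_i=(x_i,y_i)$ and $m\ge3$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides a factor $C\ln^Cm$. We make the usual measurability assumptions.

**Definition 1** (Local vote)**.** *Fix functions $g_h(z',x)\in[-1,1]$, indexed by $h\in\mathcal H$. For a similarity $K:\mathcal X^2\to(0,\infty)$ and a distribution $Q$ on $\mathcal H$, let $g_Q=\mathbf E_{h\sim Q}\,g_h$. The score and the risk of the vote are*

$$F^S(x)=\frac{\sum_iK(x_i,x)\,g_Q(z_i,x)}{\sum_iK(x_i,x)},\qquad R_{\mathcal D}=\Pr_{(x,y)\sim\mathcal D}\left[yF^S(x)\le0\right].$$

SamBA selects $T$ stumps on $\mathbb R^l$. Let $\varrho$ be its distance on the $s$ features that they use. It predicts with the sign of $F^S$, where $Q$ is uniform on the stumps and

$$g_h(z',x)=h(x)\,e^{y'h(x')-1},\qquad K(x',x)\propto\frac1{a^b+\varrho(x',x)^b}.\tag{1}$$

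For $a=0$ or $b=0$, the score is defined as a limit.

## 3 INTRODUCING THE LOCAL MARGIN

### 3.1 A LEAVE-ONE-OUT QUANTITY

When $a$ is small, a training sample dominates its own score. We therefore remove it from the average.

**Definition 2** (Local margin error)**.** *With $S^{-j}$ the training set without $z_j$,*

$$\hat R_\theta=\frac1m\#\left\{j:\ y_jF^{S^{-j}}(x_j)\le\theta\right\}.$$

No retraining is involved: $K$ and $Q$ are those learned on all of $S$.

### 3.2 BEHAVIORAL INSIGHTS

Theorem 2 of Bauvin et al. [2023] has the form

$$R_{\mathcal D}\le2\hat R_{\rm Gibbs}+O\left(\sqrt{(\mathrm{KL}+\ln(m/\delta))/m}\right).$$

Its voters are $h_t(\cdot)K(x_i,\cdot)$, with weights proportional to $e^{y_ih_t(x_i)}$. We scale $K\le1$, so that they take values in $[-1,1]$. If $\gamma_j$ is the margin of their weighted average on $z_j$, then $2\hat R_{\rm Gibbs}=1-\frac1m\sum_j\gamma_j$.

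**On locality** We have $\gamma_j\le\frac{e^2}m\sum_iK(x_i,x_j)$. Hence $2\hat R_{\rm Gibbs}$ is close to one whenever the average similarity is small, even with perfect voters. With perfect voters, $\hat R_\theta=0$ for all $\theta<1$.

**On the factor two** If $\gamma_j>\theta':=e^2(\theta+1/m)$, then $y_jF^{S^{-j}}(x_j)\ge\gamma_j/e^2-1/m>\theta$. For $\theta'<1$, Markov's inequality gives $\hat R_\theta\le2\hat R_{\rm Gibbs}/(1-\theta')$. So at small margins the new empirical term is never much larger than the former one, and it can be zero when the former one is nearly one.

## 4 THEORETICAL ANALYSIS

### 4.1 GENERALIZATION BOUNDS

A *model* is a pair $(K,P)$ made of a similarity and a prior on $\mathcal H$. We write

$$\Psi_\theta(L)=\min\left\{\left(\frac Lm\right)^{1/3},\ \left(\frac L{m\sqrt\theta}\right)^{1/2}\right\}.$$

**Theorem 1** (Local margin bound)**.** *Fix $\mathcal D$, a finite set $\mathcal M$ of models and $\delta\in(0,1)$, and let $L_0=\ln(e|\mathcal M|/\delta)$. With probability at least $1-\delta$, for all $(K,P)\in\mathcal M$, all $Q$ and all $\theta\in(0,1]$,*

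$$R_{\mathcal D}\le\hat R_\theta+\tilde O\left(\Psi_\theta\left(\frac{\mathrm{KL}(Q\|P)}{\theta^2}+L_0\right)+\frac{L_0}{\theta m}\right).\tag{2}$$

*Proof.* The full proof is in Supplementary Material A to C. After symmetrization, the margins become affine functions of random signs. A small-ball inequality shows that most margins near the threshold are explained by a few others. Once those few are revealed, the losses can be predicted with a fraction of the signs hidden, and an entropy argument concludes. □

SamBA learns its stumps and its metric from the data. The next statement accounts for these choices.

**Corollary 1** (SamBA's margin bound)**.** *With probability at least $1-\delta$, inequality (2) holds for all $T$, all choices of $T$ stumps, all $a,b\ge0$ and all $\theta\in(0,1]$, with $(\mathrm{KL},L_0)$ replaced by either*

$$\big(0,\ T\ln(lm)+\ln(1/\delta)\big)\qquad\text{or}\qquad\big(\ln(lm),\ s\ln(lm)+\ln(1/\delta)\big).$$

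*Proof.* On a double sample, these votes are approximated by few models. They are counted in Supplementary Material C.3. □

Neither complexity term depends on $a$ or $b$, and the second does not depend on the number of iterations.

### 4.2 MATCHING LOWER BOUNDS

**Theorem 2** (Every term is necessary)**.** *Let $0<\theta\le c/\ln m$ and let $d$ be an integer with $C\le d\le m/\ln^2m$. The following hold for votes of the form (1) on $\mathcal X\subset\mathbb R$, with $a=b=1$.*

1. *There are a distribution, a set $\mathcal H$ of $\pm1$-valued voters with $\ln|\mathcal H|\le C(1+d\theta^2)\ln(1/\theta)$, and $2^d$ posteriors such that, with probability at least $1/2$, one of them has $R_{\mathcal D}\ge\hat R_\theta+c\,\Psi_\theta(d)$.*
2. *If $d\le\theta m$, there are a distribution and at most $\theta^{-2d}$ votes of $[-1,1]$-valued voters such that, with probability at least $1/2$, one of them has $\hat R_\theta=0$ and $R_{\mathcal D}\ge cd/(\theta m)$.*

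*Proof.* Both constructions use well-separated clusters whose local votes are close to a tie. They are given in Supplementary Material D. □

With the uniform prior, part 1 matches the dependence of (2) on $\mathrm{KL}$, up to logarithms. If each vote is instead its own model, with $P=Q$, the two parts match the dependence on $L_0$. For one model and constant confidence, the worst-case sample size that guarantees a gap of $\varepsilon$ is therefore, up to logarithmic factors,

$$\frac{\mathrm{KL}}{\theta^2\varepsilon^2}\cdot\min\left\{\frac1\varepsilon,\frac1{\sqrt\theta}\right\}.$$

The first factor is the sample size for constant weights. The second is the price of local expertise.

## 5 CONCLUSION AND FUTURE WORKS

We removed the Gibbs risk and the factor two from SamBA's guarantee, and identified the optimal margin rate for locally weighted votes. The constants and logarithmic factors are not optimized, so the result describes rates and is not a numerical certificate for small datasets. The lower bounds concern guarantees that are uniform over posteriors, and the particular vote found by SamBA's greedy search may behave better. It would also be interesting to find the optimal rate as a function of $\hat R_\theta$.

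# Supplementary Material

Throughout, $m$ exceeds a large absolute constant, and $|\cdot|$ is the Euclidean norm for vectors.

## A THE STRUCTURE OF NEAR-TIES

The weights below are a regularized form of the leverage reweighting of Cohen et al. [2015]. Part (d) follows the Fourier method of Halász [1977], combined with the Brascamp–Lieb inequality as in Rudelson and Vershynin [2015].

We use the Gaussian form of that inequality [Ball, 1989]. If $\gamma$ is a standard Gaussian vector, and unit vectors $e_i$ and numbers $c_i>0$ satisfy $\sum_ic_ie_ie_i^\top\preceq I$, then for all functions $\psi_i\ge0$,

$$\mathbf E\prod_i\psi_i(\langle\gamma,e_i\rangle)^{c_i}\le\prod_i\big(\mathbf E\,\psi_i(\gamma_1)\big)^{c_i}.$$

**Lemma 1** (Reweighting)**.** *Let $p\in(0,1]$ and let $V$ be an $n\times m$ matrix with columns $v_i$. For $w\in[0,1]^m$, put*

$$M=p^{-2}I+\sum_iw_iv_iv_i^\top,\qquad c_i=w_iv_i^\top M^{-1}v_i.$$

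*Among the $w$ such that all $c_i\le p^2$, there is a coordinatewise largest one. For this $w$, let $Z(V)=\{i:w_i<1\}$. Then:*

*(a) $\sum_ic_i=n-p^{-2}\operatorname{tr}M^{-1}$ and $|Z(V)|\le n/p^2$.*

*(b) Deleting a row of $V$ can only shrink $Z(V)$.*

*(c) If $x=V^\top y$, $|E|\le1/(2p^2)$ and $j\notin Z(V)$, then $x_j^2\le2c_j\big(p^{-2}|y|^2+\sum_{i\notin E}x_i^2\big)$.*

*(d) For uniform $\sigma\in\{\pm1\}^m$ and any $v\in\mathbb R^n$, $\Pr[\|v+V\sigma\|_\infty\le1]\le C^np^{\sum_ic_i}$.*

*Proof.* The admissible set is compact and contains $0$. Raising one weight cannot increase the other $c_i$, so the set is closed under coordinatewise maxima and has a largest element. For that element, $w_i<1$ forces $c_i=p^2$. Taking traces gives (a).

Since $v^\top M^{-1}v=\sup_y(2\langle v,y\rangle-y^\top My)$, deleting a row preserves admissibility. This gives (b).

By Cauchy–Schwarz, $w_ix_i^2\le c_i\,y^\top My$. Therefore $y^\top My\le p^{-2}|y|^2+\sum_{i\notin E}x_i^2+\frac12y^\top My$, and (c) follows.

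For (d), with $\xi$ a standard Gaussian vector, the probability is at most

$$e^{n/2}\,\mathbf E\,e^{-|v+V\sigma|^2/2}\le e^{n/2}\,\mathbf E\prod_{i:c_i>0}|\cos\langle\xi,v_i\rangle|.$$

As $p^{-2}M^{-1}\preceq I$, we may write $\xi=\xi_0+p^{-1}M^{-1/2}\gamma$, with $\gamma$ standard and independent of $\xi_0$. Let $e_i$ be the direction of $M^{-1/2}v_i$. Then $\sum_ic_ie_ie_i^\top\preceq I$. Given $\xi_0$, we have $\langle\xi,v_i\rangle=\alpha_i+\tau_i\langle\gamma,e_i\rangle$ with $\alpha_i$ constant and $\tau_i\ge\sqrt{c_i}/p$. This variable has density at most $C(1+1/\tau_i)$ modulo $\pi$, so

$$\mathbf E|\cos(\alpha_i+\tau_i\gamma_1)|^{1/c_i}\le C\sqrt{c_i}\,(1+1/\tau_i)\le2Cp.$$

The Brascamp–Lieb inequality concludes. □

Let $G(\sigma)=G(0)+A\sigma$ be an affine map of $\mathbb R^m$, and let $A_j$ be the rows of $A$. Fix $u>0$ and $p\in[1/m,1]$. For a tuple $R$ of row indices, repetitions allowed, we apply Lemma 1 to $A_R/(2u)$ and call the resulting set $Z(R)$.

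We say that $R$ *explains* row $j$ at $(u,p)$ if there is a vector $\lambda=\sum_{i\in R}\beta_iA_i$ such that:

- $|\beta|^2\le\ln m$;
- after deleting the coordinates in $Z(R)$ and at most $8p^{-2}\ln m$ others, $A_j-\lambda$ has norm at most $2u\sqrt{\ln m}/p$.

**Lemma 2** (Few rows explain the near-ties)**.** *Let $r\ge1$ be an integer. With probability at least $1-e^{-r}$ over uniform $\sigma$, there are $O(\ln^2m)$ tuples of length at most $2r$ that explain all but $O(pm)$ rows of $J=\{j:|G_j(\sigma)|\le2u\}$.*

*Proof.* Call an $n$-tuple *spread* if $p^{-2}\operatorname{tr}M^{-1}\le2n/\ln m$. By Lemma 1(a,d) and $p\ge1/m$, the expected number of spread tuples in $J^n$ is at most $(C_1pm)^n$. By Markov's inequality, with probability at least $1-e^{-r}$, their number is at most $(eC_1pm)^n$ for every $n>r$. Fix such a $\sigma$.

Take any $J'\subseteq J$ with $|J'|\ge e^2C_1pm$. Draw $j_1,j_2,\dots$ independently and uniformly from $J'$, and let $Z_n=Z(j_1,\dots,j_n)$. These sets increase and $|Z_{2r}|\le2r/p^2$. Hence some $n\in(r,2r]$ has $\mathbf E|Z_n\setminus Z_{n-1}|\le2/p^2$.

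The $n$-tuple is spread with probability at most $e^{-n}\le1/2$. When it is not, at least $n/\ln m$ of the numbers $p^{-2}(M^{-1})_{ii}\in[0,1]$ are at least $1/\ln m$. By exchangeability and Markov's inequality, with probability at least $1/(4\ln m)$ we have both

$$p^{-2}(M^{-1})_{nn}\ge1/\ln m\qquad\text{and}\qquad|Z_n\setminus Z_{n-1}|\le8p^{-2}\ln m.$$

Since $1/(M^{-1})_{nn}=\min\{\beta^\top M\beta:\beta_n=1\}$, the first $n-1$ rows then explain $j_n$. So some tuple explains a fraction $1/(4\ln m)$ of $J'$. We repeat on the unexplained rows, until fewer than $e^2C_1pm$ remain. □

## B AN INEQUALITY ON THE CUBE

In this section $\sigma\in\{\pm1\}^m$ is random but need not be uniform. A random object $\Theta$ has *cost* $L$ if the law of $(\sigma,\Theta)$ is at most $e^L$ times the product of the uniform law and some probability measure. Appending to $\Theta$ a variable with $N$ possible values adds at most $\ln N$ to the cost.

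Let $\phi$ be the clipping to $[-1,1]$. For an affine map, let $\|G\|=\max_{j,\sigma}|G_j(\sigma)|$. This norm bounds the $\ell_1$ norm of each row.

**Proposition 1.** *Let $k=O(m)$ be a power of two, $d\ge0$, $L_0\ge1$ and $L=d+L_0$. For each scale $u\in\{1,2,4,\dots,k\}$, let $G^u$ be a random affine map whose matrix has zero diagonal. Assume that $G^k=0$, that $\|G^u-G^1\|\le u$, and that $(G^{u'})_{u'\ge u}$ has cost $d/u^2+L_0$. Then*

$$\Big|\mathbf E\sum_j\sigma_j\phi(G^1_j(\sigma))\Big|=\tilde O\Big(\min\big\{m^{2/3}L^{1/3},\ (mL\sqrt k)^{1/2}\big\}+kL_0\Big).$$

*Proof.* We may assume $L\le m$. Write $G=G^1$, let $A$ be its matrix, and put $f_j=\phi(G_j(\sigma))$.

Let $p_0$ be the smallest power of two that is at least $\max\{(L/m)^{1/3},k^{-1/2}\}$, and let $B=\sqrt{mL/p_0}$. It suffices to prove the bound $\tilde O(B+kL_0)$. Note that $L/p_0^2\le B$. In *case I*, the first term attains the maximum and $p_0m=O(B)$. Otherwise we are in *case II*, and $p_0<2/\sqrt k$. The *levels* are $p=1,\frac12,\dots,p_0$.

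**Step 1: side information.** For each scale $u<k$ and level $p$, apply Lemma 2 to $G^u$ with $r=\lceil d/u^2+L_0+2\ln m\rceil$. By the cost assumption, each application fails with probability at most $m^{-2}$. In case of failure we take no tuples. This adds $\tilde O(1)$ to the expectations below, and we ignore it.

Let $\Theta$ consist of all the maps $G^u$, all the tuples, and the inner products of their rows with $\sigma$, rounded to within $m^{-2}$. Its cost is $\tilde O(L)$. Let $Z$ be the union of the sets $Z(R)$. It is determined by $\Theta$, and $|Z|=\tilde O(L/p_0^2)=\tilde O(B)$.

Call a vector *$(u,p)$-small* if it has norm $\tilde O(u/p)$ after deleting $Z$ and $\tilde O(p^{-2})$ other coordinates. If row $j$ of $G^u$ is explained at $(u,p)$, choose an explaining vector $\lambda_j^{u,p}$ as a function of $\Theta$. Since $\|G^u-G\|\le u$, the vector $A_j-\lambda_j^{u,p}$ is $(u,p)$-small. Moreover, $\Theta$ determines $\langle\lambda_j^{u,p},\sigma\rangle$ to within $\tilde O(1/m)$.

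At scale $k$, we declare every row explained by $\lambda=0$. In case II we do the same at level $p_0$, for all scales. Smallness still holds: $A_j$ has at most $k$ entries larger than $1$ in absolute value, and the others have norm at most $\sqrt k$.

Let $u_j(p)$ be the smallest $u$ such that $j$ is explained at $(u',p)$ for all $u'\ge u$. Row $j$ is *settled* at $p$ if $u_j(p)=1$ or $|G_j(\sigma)|>u_j(p)/2$. An unsettled row is one of the exceptions of Lemma 2 at scale $u_j(p)/2$. So the set $J_p$ of rows settled at no level above $p$ satisfies

$$|J_p|=\tilde O(pm).\tag{3}$$

The number of rows that are never settled is $\tilde O(B)$ in case I and zero in case II.

**Step 2: the diagonal.** Let $\Delta_j(u,p)$ be the $j$-th coordinate of $\lambda_j^{u,p}$. We claim that, at each level,

$$\sum_{j\in J_p}\min\{1,|\Delta_j(u_j(p),p)|\}=\tilde O(B+kL_0).\tag{4}$$

Let $u_0$ be the smallest scale with $d/u_0^2\le L_0$, or $k$ if there is none. For $u_0\le u<k$, the tuples contain $\tilde O(L_0)$ rows, each of $\ell_1$ norm at most $2k$, and the coefficients $\beta_i$ are $\tilde O(1)$. Hence $\sum_j|\Delta_j(u,p)|=\tilde O(kL_0)$. At $u=k$, this sum is zero.

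For $u<u_0$, consider the differences $\lambda_j^{u,p}-\lambda_j^{2u,p}$, for the rows where both vectors are defined. They are $(u,p)$-small, and they lie in the span of a common set of $\tilde O(d/u^2)$ vectors.

Set the coordinates in $Z$ to zero and apply Lemma 1(c) to these spanning vectors. We use a parameter $p'$ with $p'^{-2}=\tilde O(p^{-2})$, large enough to cover the deleted coordinates. We also scale the spanning vectors up, so that $p'^{-2}|y|^2\le1$ for each of the finitely many differences. Outside $Z$ and $\tilde O(d/p^2)$ further rows, we obtain

$$\sum_j|\Delta_j(u,p)-\Delta_j(2u,p)|^2\le\tilde O(u^2/p^2)\sum_jc_j=\tilde O(d/p^2).$$

By (3) and Cauchy–Schwarz, the absolute values of these increments sum to $\tilde O(\sqrt{md/p})=\tilde O(B)$ over $J_p$. There are $\tilde O(B)$ excluded rows, each contributing at most $1$ to (4). Telescoping from $u_0$ proves the claim.

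**Step 3: prediction with hidden signs.** Let $U_1,\dots,U_m$ be i.i.d. uniform on $[0,1]$, independent of everything else. At time $t$, sign $i$ is *visible* if $i\in Z$ or $U_i>t$. For $j\notin Z$, let $\mathcal F_t^j$ be generated by $\Theta$, $U$ and the visible signs other than $\sigma_j$.

Fix $t\le1/2$ and a level $p$. Put $u=u_j(p)$ and $\lambda=\lambda_j^{u,p}$, and let $E$ be the $\tilde O(p^{-2})$ extra coordinates deleted from $A_j-\lambda$. We estimate

$$G_j(\sigma)=G_j(0)+\langle\lambda,\sigma\rangle+\langle A_j-\lambda,\sigma\rangle$$

by an $\mathcal F_t^j$-measurable variable $\hat G_j^p$. The first two terms are read from $\Theta$. In the third, we keep the visible coordinates other than $j$, and multiply those outside $Z\cup E$ by $1/(1-t)$.

Given $(\sigma,\Theta)$, some sign of $E$ is hidden with probability $\tilde O(t/p^2)$. The sampling error outside $Z\cup E$ is centered and has variance $\tilde O(tu^2/p^2)$. Omitting coordinate $j$ costs $|\Delta_j(u,p)|$, because $A_{jj}=0$. Thus

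$$\min\{1,|\hat G_j^p-G_j(\sigma)|/u\}\le X_j^p+\min\{1,|\Delta_j(u,p)|\}+\tilde O(1/m),\tag{5}$$

where $X_j^p\ge0$ has conditional second moment $\tilde O(t/p^2)$.

We choose the level by a scan in the spirit of Lepski [1990]. Going down from $p=1$, stop as soon as $u_j(p)=1$ or $|\hat G_j^p|>u_j(p)/4$, and output $\hat f_j(t)=\phi(\hat G_j^p)$. If the scan never stops, output $0$.

At the stopping level, $|\hat f_j(t)-f_j|$ is at most $16$ times the left side of (5). If the scan passes a level at which $j$ is settled, that left side is at least $1/4$ there. So for every row that is settled at some level,

$$|\hat f_j(t)-f_j|\le16\sum_{p:\,j\in J_p}\min\{1,|\hat G_j^p-G_j(\sigma)|/u_j(p)\}.$$

With (3), (4), (5) and the count of rows never settled, this gives $|\hat f_j(t)-f_j|\le X_j(t)+Y_j$, for nonnegative variables such that

$$\mathbf E\sum_{j\notin Z}X_j(t)^2=\tilde O(mt/p_0),\qquad\mathbf E\sum_{j\notin Z}Y_j=\tilde O(B+kL_0).\tag{6}$$

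**Step 4: entropy.** Let $\mu_j(t)=\mathbf E[\sigma_j\mid\mathcal F_t^j]$. The expected divergence of the law of $\sigma$ given $\Theta$ from the uniform law is at most the cost of $\Theta$. Reveal $Z$ first, then the other signs by decreasing $U_i$. The chain rule and Pinsker's inequality give $\int_0^1\mathbf E\sum_{j\notin Z}\mu_j(t)^2dt=\tilde O(L)$. The integrand is nonincreasing, so

$$\mathbf E\sum_{j\notin Z}\mu_j(t)^2=\tilde O(L/t).\tag{7}$$

We now telescope over dyadic times, similarly to the stability proofs of Feldman and Vondrák [2019] and Bousquet et al. [2020]. For $t\le1/4$, the difference $\hat f_j(t)-\hat f_j(2t)$ is $\mathcal F_t^j$-measurable, so we can replace $\sigma_j$ by $\mu_j(t)$ in front of it. Using (6) and (7), with Cauchy–Schwarz for $X$ and $|\mu_j|\le1$ for $Y$,

$$\Big|\mathbf E\sum_{j\notin Z}\sigma_j\big(\hat f_j(t)-\hat f_j(2t)\big)\Big|=\tilde O\Big(\sqrt{\tfrac Lt\cdot\tfrac{mt}{p_0}}+B+kL_0\Big)=\tilde O(B+kL_0).$$

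By (7), the terms $\hat f_j(1/2)$ contribute $\tilde O(\sqrt{mL})$. We stop at $t\asymp1/m$, where (6) gives $\mathbf E\sum_{j\notin Z}|\hat f_j(t)-f_j|=\tilde O(B+kL_0)$. The rows in $Z$ contribute $\tilde O(B)$. □

## C PROOFS OF THE GENERALIZATION BOUNDS

### C.1 A FIXED DOUBLE SAMPLE

Fix $m$ pairs $(z_j^+,z_j^-)$. A sign vector $\sigma$ selects the training set $S=(z_j^{\sigma_j})_j$, and the other points are *ghosts*. Both points of pair $j$ are scored with $F^{S^{-j}}$. Let $N_\tau$ and $N'_\tau$ count the training points and the ghosts with margin at most $\tau$.

**Proposition 2.** *Fix a model, $\theta\in[1/m,1]$, $\kappa\ge0$ and $L_0\ge1$. With probability at least $1-e^{-L_0}$ over uniform $\sigma$, every $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ satisfies*

$$N'_{\theta/4}-N_{3\theta/4}\le\tilde O\big(m\Psi_\theta(\kappa/\theta^2+L_0)+L_0/\theta\big).$$

*Proof.* Let $\mathcal E$ be a set of probability at least $e^{-L_0}$ on which some admissible $Q(\sigma)$ makes the left side exceed $\Gamma$. We bound $\Gamma$.

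**Restriction.** Following Göös et al. [2016], choose a subcube $\mathcal C$ maximizing $(3/4)^n\Pr[\mathcal E\mid\mathcal C]$, where $n$ is its number of fixed signs. Then $n\le4L_0$ and $\Pr[\mathcal E\mid\mathcal C]\ge e^{-L_0}$. From now on, $\sigma$ is uniform on $\mathcal E\cap\mathcal C$. By maximality, any $q$ free signs take prescribed values with probability at most $(2/3)^q$.

**Denominators.** Consider a point $(x,y)$ of a free pair $j$, and let $D=\sum_{i\ne j}K(x_i^{\sigma_i},x)$. Sort the other free pairs by decreasing $\max_\pm K(x_i^\pm,x)$, and call these maxima $K_1\ge K_2\ge\cdots$. Let $r=\lceil6\ln(6m)\rceil$ and $W=\sum_{q>r}K_q$.

The probability that fewer than $q/16$ of the first $q$ pairs select their more similar point is at most $(16e)^{q/16}(2/3)^q\le e^{-q/6}$. So with probability at least $1-1/m$, this happens for no $q>r$. Summation by parts then gives $D\ge W/16$.

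Join each free pair to the first $r$ pairs of each of its two points. This graph has an orientation with out-degree at most $2r$, so it can be properly colored with $4r+1$ colors.

Let $I$ be the color class of $j$, and let $D_0$ be $W$ plus the part of $D$ that comes from outside $I$. Then $D_0$ does not depend on $\sigma_I$, and $D\le D_0$ for every $\sigma_I$. Moreover, $D\ge D_0/17$ with probability at least $1-1/m$.

**Affine maps.** Fix a class $I$ and a side $\pm$. With $\Lambda=136/\theta$, $j\in I$ and $(x,y)=z_j^\pm$, define

$$G_j^Q=\frac\Lambda{D_0}\sum_{i\ne j}K(x_i^{\sigma_i},x)\Big(\frac\theta2-y\,g_Q(z_i^{\sigma_i},x)\Big)=\Lambda\frac D{D_0}\Big(\frac\theta2-yF^{S^{-j}}(x)\Big).$$

For fixed $Q$ and fixed signs outside $I$, this is an affine map of $\sigma_I$ with zero diagonal and $\|G^Q\|\le2\Lambda$. Let $k$ be the power of two in $[4\Lambda,8\Lambda)$.

For each scale $u<k$, we sample voters as in Schapire et al. [1998] and Langford et al. [2001]. Call a tuple of $n_u=\lceil C\Lambda^2\ln m/u^2\rceil$ voters *good* if its average is within $u/(2\Lambda)$ of $g_{Q(\sigma)}$ on all $4m^2$ ordered pairs of points.

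By Hoeffding's inequality, good tuples have $Q(\sigma)^{n_u}$-probability at least $1/2$. By data processing, they have $P^{n_u}$-probability at least $\exp(-2n_u\kappa-2\ln2)$. Given $\sigma$, draw a tuple from $P^{n_u}$ conditioned on being good, independently across scales. Let $G^u$ be the map associated with its empirical distribution, and set $G^k=0$.

We have $\|G^u-G^{Q(\sigma)}\|\le u/2$. The maps $G^u$ depend only on the tuples and on the signs outside $I$. Relative to $\sigma_I$, the family $(G^{u'})_{u'\ge u}$ therefore has cost $\tilde O(\kappa/(\theta u)^2)+L_0+O(\ln m)$. After padding with independent uniform signs and zero rows, Proposition 1 applies.

**Conclusion.** Let $f_j^\pm$ be the value of $\phi(G_j^1)$ on each side. When $D\ge D_0/17$, it equals $1$ if the margin is at most $\theta/4$, and $-1$ if the margin exceeds $3\theta/4$. Hence

$$\Gamma\le4L_0+2+\frac12\,\mathbf E\sum_{j\text{ free}}\sigma_j(f_j^--f_j^+).$$

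We sum Proposition 1 over the two sides and the $O(\ln m)$ classes. □

### C.2 PROOF OF THEOREM 1

The bound is trivial if $\theta\le2/m$ or $\mathrm{KL}/\theta^2\ge m/4$. Otherwise, round $\theta$ down to a power of two, and $\mathrm{KL}/\theta^2$ up to a positive integer. This only changes constants, and leaves at most $m^2$ cases per model.

Draw an independent ghost sample. By exchangeability and a union bound, Proposition 2 holds in all cases, with $\ln(2|\mathcal M|m^2/\delta)$ in place of $L_0$, on an event of probability at least $1-\delta/2$. With probability at least $1-\delta$ over $S$, this event has conditional probability at least $1/2$. Fix such an $S$, and any vote.

Deleting $z_j$ changes $F^S(x)$ by at most $2K(x_j,x)/\sum_iK(x_i,x)$. For each $x$, this exceeds $\theta/8$ for at most $16/\theta$ indices. Therefore $\mathbf E[N'_{\theta/8}\mid S]\ge mR_{\mathcal D}-16/\theta$.

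The ghosts are independent given $S$. By Chebyshev's inequality, with conditional probability at least $3/4$,

$$N'_{\theta/8}\ge mR_{\mathcal D}-16/\theta-\sqrt m.$$

Some ghost sample thus satisfies both events. Since $N'_{\theta/8}-N_\theta\le N'_{\theta/4}-N_{3\theta/4}$ and $N_\theta=m\hat R_\theta$, inequality (2) follows. □

### C.3 PROOF OF COROLLARY 1

In C.2, the models may depend on the unordered pairs. It also suffices that they approximate every score on the double sample to within $\theta/8$. We count such models. There are at most $2l(2m+1)$ stumps up to their feature and their values on the double sample, and at most $l^s$ supports of size $s$.

Fix a support. Call two pairs $(a,b)\in(0,\infty)^2$ equivalent if they give the same sign to each expression

$$(a^b+\varrho'^b)-\tau(a^b+\varrho^b),$$

where $\varrho,\varrho'$ are distances in the double sample and $\tau\in(0,1)$ is a multiple of $m^{-4}$. In any score, divide all similarities by that of the nearest point. For equivalent pairs, the resulting weights differ by at most $m^{-4}$, and they sum to at least $1$. So the scores differ by at most $2m^{-3}<\theta/16$.

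Each sign compares $a^b$ with one of $m^{O(1)}$ functions $(\tau\varrho^b-\varrho'^b)/(1-\tau)$ of $b$. The difference of two such functions is an exponential sum with at most four terms, so it vanishes identically or has at most three zeros. Their order thus changes $m^{O(1)}$ times, and there are $m^{O(1)}$ equivalence classes. The remaining slack covers the limits $a=0$ and $b=0$.

For the first form, take one model per choice of $T$ stumps and equivalence class, with $P=Q$. This gives $(lm)^{O(T)}$ models. For the second, take one model per support and class, with $P$ uniform on the stumps. This gives $(lm)^{O(s)}$ models and $\mathrm{KL}=O(\ln(lm))$. A union bound over $T,s\le m$ concludes, larger values being trivial. □

## D PROOF OF THEOREM 2

Both constructions use finitely many clusters on the line. By shrinking the clusters and moving them apart, we bring the similarity (1) arbitrarily close to $1$ within clusters and to $0$ across them. All the scores considered below have absolute value at least $2\theta$, so we may compute with these limiting values.

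The role of ties in leave-one-out estimation goes back to Devroye and Wagner [1979]. Hadamard matrices are a standard way to realize prescribed margins; see for instance Alon et al. [2021].

### D.1 PART 1

Let $\eta$ be the power of two in $[4\theta,8\theta)$, and set

$$k=\min\{(m/d)^{2/3},\,1/(8\eta)\},\qquad q=\lceil m/(dk)\rceil\ge\sqrt k.$$

The assumptions make $k$ larger than a large multiple of $\ln m$. The input is uniform on $d$ groups of $q$ sites, each site being a cluster. The label is an independent fair sign.

**Voters.** Split the groups into batches of at most $\eta^{-2}$. On each batch, a voter follows a signed row of the Hadamard matrix of order $\eta^{-2}$, and it is constant on each group. Thus $|\mathcal H|\le(2\eta^{-2})^{\lceil d\eta^2\rceil}$.

For a sign vector $v$ on a batch, the coefficients of $\eta v$ in the Hadamard basis have Euclidean norm at most $\eta$, hence $\ell_1$ norm at most $1$. So $\eta v$ is a convex combination of signed rows. Taking products over batches, every $v\in\{\pm1\}^d$ gives a posterior whose average voter equals $\eta v_i$ on group $i$.

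**Counts.** With probability at least $0.9$, every site holds between $k/4$ and $2k$ samples, and at least a third of the sites hold an odd number. The first fact is Chernoff's bound. The second follows from Chebyshev's inequality, since the counts of two distinct sites satisfy $\mathbf E(-1)^{n+n'}=(1-4/(dq))^m\le e^{-2k}$. We condition on such counts.

**Scores.** At a site of group $i$ where the labels in use have mean $\bar y$, the score is

$$(\eta v_i\cosh1+\bar y\sinh1)/e.$$

Either $\bar y=0$ or $|\bar y|\ge4\eta$. The vote is therefore the local majority, with ties broken by $v_i$, and its score is at least $2\theta$ in absolute value. Its risk is $1/2$.

**Gap.** Consider a site with $n$ samples and label sum $\Sigma$. Let $\xi^\pm$ be its number of correct leave-one-out predictions when $v_i=\pm1$, minus $n/2$. Each prediction is independent of the predicted label, so $\mathbf E\xi^\pm=0$. If $|\Sigma|\ge2$, then $\xi^\pm=|\Sigma|/2$. Since $\Pr[|\Sigma|\le1]=O(k^{-1/2})$, we get $\mathbf E(\xi^\pm)^2=O(k^{3/2})$. Finally,

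$$\xi^+-\xi^-=\frac{n+1}2\,\Sigma\;\mathbf 1\{|\Sigma|=1\}.$$

The best $v$ gives $m(R_{\mathcal D}-\hat R_\theta)=\sum_i\Xi_i$, where $\Xi_i=\max_\pm\sum\xi^\pm$ and the inner sum runs over group $i$. The $\Xi_i$ are independent and have variance $O(qk^{3/2})$.

Suppose that group $i$ has $q_i$ odd sites, of which $N_i$ have $|\Sigma|=1$. Then $\mathbf EN_i\asymp q_i/\sqrt k$ and $\mathbf EN_i^2\le\mathbf EN_i+(\mathbf EN_i)^2$. By the Khintchine and Hölder inequalities, and $q\ge\sqrt k$,

$$\mathbf E\,\Xi_i=\tfrac12\mathbf E\Big|\sum(\xi^+-\xi^-)\Big|\ge ck\,\mathbf E\sqrt{N_i}\ge\frac{ck\,\mathbf EN_i}{\sqrt{1+\mathbf EN_i}}\ge\frac{c'k^{3/4}q_i}{\sqrt q}.$$

So $\sum_i\Xi_i$ has mean at least $cd\sqrt q\,k^{3/4}$ and standard deviation $O(\sqrt{dq}\,k^{3/4})$. As $d\ge C$, it exceeds half this lower bound with probability at least $0.9$. We conclude with $d\sqrt q\,k^{3/4}\ge(md\sqrt k)^{1/2}\ge cm\Psi_\theta(d)$. □

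### D.2 PART 2

Let $k=\lfloor1/(12800\,\theta)\rfloor$. All labels are $+1$. There are $d$ clusters, each made of two points $A$ and $B$ of mass $k/m$. A last cluster carries the remaining mass. With probability at least $1/2$, all the counts $n_A,n_B$ lie in $[k/2,2k]$, and the last cluster holds at least two samples.

We use two voters with equal weights. Their values are $(1,1)$ on the last cluster, $(1,0)$ on each $B$, and $(0.1,-\beta)$ on each $A$, where $\beta\in[0,0.3]$ depends on the cluster. Outside the points $A$, the score is at least $1/(2e)$. At $A$, when a fraction $u$ of the cluster's samples in use lie at $A$, the score is

$$\psi_\beta(u)=\frac1{2e}\Big[0.1\big(ue^{0.1}+(1-u)e\big)-\beta\big(ue^{-\beta}+1-u\big)\Big].$$

This function is affine in $u$ with slope at most $-0.01$, and $\psi_0>0>\psi_{0.3}$ on $[0,1]$.

A test point sees $u=n_A/(n_A+n_B)$, while a left-out sample sees $u'=(n_A-1)/(n_A+n_B-1)$. We have $u-u'\ge1/(32k)$. Choose $\beta$ such that $\psi_\beta$ vanishes at $(u+u')/2$. Then $\psi_\beta(u)\le-2\theta$ and $\psi_\beta(u')\ge2\theta$.

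Thus $\hat R_\theta=0$ and $R_{\mathcal D}=dk/m$. The vote is determined by the counts, so it belongs to a fixed family of size at most $(2k)^{2d}\le\theta^{-2d}$. □
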